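# Minimum Steiner Trees in Time $O^*((1+\delta)^k)$ for Doubling Terminals and Polynomially Bounded Integer Costs

Claude

*Autonomous unpublished manuscript*

#### Abstract

We solve the minimum Steiner tree problem with $k$ terminals in time $O^*((1+\delta)^k)$ for every $\delta>0$, provided that the edge costs are polynomially bounded integers and the distances between the terminals have bounded doubling dimension. The graph is undirected and otherwise arbitrary. The best base previously known for these instances was 2. The degree of our polynomial factor grows as $\delta\to0$. This is unavoidable for the same class of instances, unless $q$-Clique can be solved in polynomial time with an exponent independent of $q$.

## 1. Introduction

An instance of the Steiner tree problem consists of a connected undirected graph $G=(V,E)$ on $n$ nodes, edge costs in $\{1,\dots,W\}$ and a set $Y\subseteq V$ of $k\ge2$ terminals. The task is to connect $Y$ by a tree of least cost. We write $\mathrm{dist}$ for the shortest path distance and $T(X)$ for the cost of a minimum Steiner tree for $X\subseteq V$. Logarithms are binary.

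The algorithm of Dreyfus and Wagner [4] takes time $3^kn^{O(1)}$. Fuchs, Kern, Mölle, Richter, Rossmanith and Wang [6] reached $(2+\delta)^kn^{f(\delta)}$, even for real costs, by guessing a constant number of nodes that split an optimal tree into small parts. Björklund et al. [2] obtained $2^k(nW)^{O(1)}$. Remark 1 of [6] asks what splitting can achieve for rectilinear instances, and whether the large polynomial factor can be avoided there.

For the planar rectilinear problem, time $2^{O(\sqrt k\log k)}$ is now known [5], and planar graphs allow $n^{O(\sqrt k)}W$ [12]. The recent subexponential algorithms for 3-SAT [1], [13] have led to time $2^{o(n)}$ for Steiner trees with costs of $n^{1-\Omega(1)}$ bits [9], and to subexponential algorithms for Set Cover with small sets [3], [10]. None of these results gives a base below 2 in terms of $k$ when the graph is unrestricted. On general graphs, time $2^{o(k)}n^{O(1)}$ for unit costs is equivalent to FPT = W[1] [14].

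We take up both parts of the question in [6], under a geometric assumption on the terminals alone. A set $Z\subseteq V$ has *doubling dimension* at most $d$ if every subset of $Z$, of diameter $D$ say, can be partitioned into at most $2^d$ sets of diameter at most $D/2$ (cf. [8]). Throughout, $d\ge1$ is an integer given with the input. For example, the dimension of $Y$ is bounded if the terminal distances agree up to a constant factor with those of points in a normed space of fixed dimension. The number of other nodes and the distances between them are not restricted.

Our main result is a deterministic algorithm that, given a set $Z\subseteq Y$ of doubling dimension at most $d$, finds a minimum Steiner tree in time
$$
O\big(2^{\,k-|Z|}\,(1+\delta)^k\,(nW)^{f}\big),\qquad f=(d+1)^{C(\delta)\,d}. \tag{1}
$$
For $Z=Y$, fixed $d$ and $W=n^{O(1)}$ this is $O^*((1+\delta)^k)$. For $Z=Y$ and $nW=k^{O(1)}$ the time stays subexponential up to $d=o(\log k/\log\log k)$, while every set of $k$ points has dimension at most $\lceil\log k\rceil$. In Section 4 we show that $f$ must grow as $\delta\to0$, under the hypothesis on Clique stated above.

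The main new step is Lemma 2. It says that once we know to which part of the split tree a few terminals belong, only a few parts remain possible for each other terminal. The parts can then be assembled by the interpolation method of [13], of which we prove the version we need.

We do not beat base 2 on arbitrary instances, and for real costs we obtain only an approximation. Remarks 1 and 2 explain what removing these restrictions would imply.

## 2. Predicting the Pieces

We work in the complete graph on $V$ with edge lengths $\mathrm{dist}$, and write $B(v,\rho)$ for the closed ball of radius $\rho$ around $v$. Fix a minimum Steiner tree $T$ for $Y$ in which every nonterminal has degree at least three. It has fewer than $2k$ nodes. We start with a variant of Lemma 1 of [6].

**Lemma 1.** *Let $t\ge1$ and $s=\lceil 2k/t\rceil$. There are a set $A$ of at most $t$ nodes and edge-disjoint subtrees $T_1,\dots,T_t$ with union $T$, such that each $T_i$ has at most $2s$ nodes and meets $A$, and every node lying in two of the subtrees belongs to $A$.*

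*Proof.* Root $T$ and put the root into $A$. While at least $s$ edges remain, take a deepest node $v$ with at least $s$ edges below it. Each branch at $v$ has at most $s$ edges, so some union of branches has between $s$ and $2s-1$ edges. Make this union a subtree, put $v$ into $A$, and delete the other nodes of the subtree.

This happens at most $t-1$ times. What remains is one further subtree. Finally, add copies of the root as one-node subtrees until there are $t$ subtrees. ∎

We call the $T_i$ *pieces*. A node $v\in V(T)\setminus A$ lies in exactly one piece, and the index of this piece is the *color* of $v$.

Suppose that we know the colors of a set $S\subseteq Z\setminus A$ of *seeds*. For a parameter $g$, the *palette* of $u\in Z\setminus A$ is the set of colors of the $g$ seeds nearest to $u$. Ties are broken by a fixed order, and all seeds are used if $|S|<g$. Put $J=\lfloor\log(nW)\rfloor+1$.

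**Lemma 2.** *Let $L\ge4$ be a power of two, $P=L(64L)^d$ and $g=(PL)^2$. There is a set of at most $3k/L+tJP$ seeds such that the palette of every $u\in Z\setminus A$ contains the color of $u$.*

Note that $g$ does not depend on $t$.

*Proof.* In this proof, a *point* is an element of $Z\setminus A$. For a point $u$, let $r(u)$ be the least radius for which $B(u,r(u))$ contains a node of $A$ or at least $L$ nodes of the color of $u$. Then $1\le r(u)\le nW$. The *level* of $u$ is the integer $j$ with $2^j\le r(u)<2^{j+1}$. There are at most $J$ levels.

The optimality of $T$ is used through the following fact.

> (∗) If points $u,v$ have different colors, then the path from $u$ to $v$ in $T$ meets $A$, and all its edges have length at most $\mathrm{dist}(u,v)$.

Indeed, adjacent nodes outside $A$ have the same color, and a longer edge could be exchanged for $uv$. The first $L$ nodes of the path either include a node of $A$ or all have the color of $u$. Hence $r(u)\le L\cdot\mathrm{dist}(u,v)$.

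Consider a set of points of level $j$ with diameter at most $2^j/(2L)$. By the last inequality its points have the same color. By the definition of $r$, there are therefore fewer than $L$ of them. Applying the doubling property $6+\log L$ times, we get:

> (∗∗) A ball of radius $2^{j+4}$ around any node contains at most $P$ points of level $j$.

We choose three kinds of seeds.

*Points near $A$.* Call a point $u$ of level $j$ *near* if $B(u,2^{j+4})$ meets $A$. By (∗∗) there are at most $tJP$ near points. All of them become seeds.

*Representatives.* If $u$ is not near, then $B(u,r(u))$ contains a set $N(u)$ of $L$ nodes of the color of $u$. Scan these points in order of nondecreasing $r(u)$. Select $u$ if $N(u)$ is disjoint from the sets of all points selected before. At most $2k/L$ points are selected, and they become seeds. Every point $u$ that is not near now has a seed of its own color in $B(u,2r(u))$.

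*Crowded points.* Call $u$ *crowded* if $B(u,2r(u))$ contains more than $g$ points and these do not all have the same color. All crowded points become seeds.

These seeds give correct palettes. A seed is its own nearest seed, so let $u$ be neither near nor crowded. If $B(u,2r(u))$ contains at most $g$ points, then all seeds in this ball contribute to the palette, and one of them has the color of $u$. Otherwise all points in the ball have the color of $u$, and the nearest seed is one of them.

It remains to count the crowded points that are not near. Let $\gamma=\log g$. Such a point $u$, of level $j$, is of *type II* if some crowded point of level at most $j-\gamma$ lies in $B(u,2^{j+3})$. Otherwise it is of *type I*.

Suppose that $u,u'$ are of type I, with levels $j\ge j'$, and that $B(u,2r(u))$ and $B(u',2r(u'))$ intersect. Then $\mathrm{dist}(u,u')<2^{j+3}$, so $j'>j-\gamma$. Thus the balls of this form that contain a given point come from at most $\gamma$ levels. By (∗∗) there are at most $\gamma P$ of them. Each ball contains more than $g$ points, so there are at most $\gamma Pk/g$ points of type I.

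Now let $u$ be of type II and level $j$, and let $u'$ be a crowded point witnessing this. Some point of a color different from that of $u'$ lies within distance $2r(u')<2^{j-\gamma+2}$ of $u'$. By (∗), a path in $T$ leads from $u'$ to $A$ along edges shorter than $2^{j-\gamma+2}$. It starts in $B(u,2^{j+3})$, and it must leave $B(u,2^{j+4})$ because $u$ is not near.

Follow this path until it first leaves $B(u,2^{j+4})$. Let $u$ charge $\ell/2^{j+3}$ to each traversed edge, where $\ell$ is the length of the edge. The traversed length is at least $2^{j+3}$, so $u$ distributes a total charge of at least 1.

A fixed edge of length $\ell$ is charged only from levels $j$ with $\ell/2^{j+3}<2^{-\gamma-1}$. Summed over these levels, the amounts $\ell/2^{j+3}$ total less than $2^{-\gamma}=1/g$. By (∗∗), applied to both ends of the edge, at most $2P$ points of each level charge it. So each edge receives at most $2P/g$, and there are at most $4Pk/g$ points of type II.

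Since $\gamma+4\le PL$, the two types together account for at most $k/L$ points. ∎

## 3. Lowering the Exponential Base

We shall take $t$ much larger than $g$, so that each terminal of $Z$ can belong to only a tiny fraction of the pieces. The next lemma exploits this. It is a version of the rational interpolation method of [13], as stated in [3, Theorem 2.2]. The method is not ours, and the proof is included to keep the paper self-contained.

For $\varepsilon=2^{-b}$ and $g=2^\gamma$, with integers $b\ge3$ and $\gamma\ge1$, put
$$
Q=\gamma/\varepsilon^4,\qquad K=2^{bQ},\qquad H=K^6. \tag{2}
$$
We identify $x\in\{0,1\}^U$ with a subset of $U$.

**Lemma 3.** *Let $k\ge gH$ and $|U|\le k$. Let $U_1,\dots,U_t\subseteq U$ have size at most $k/H$, with each element lying in at most $g$ of them. Let $f_i$ be a polynomial in the variables $x_u$, $u\in U_i$, with coefficients in $\mathbb Z[z]$. Assume that the total degrees of the $f_i$ in $x$ sum to at most $k$. Then*
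$$
\Sigma=\sum_{x\in\{0,1\}^U}(-1)^{|x|}\prod_{i=1}^t f_i(x)
$$
*can be computed in time $2^{O(\varepsilon\log(1/\varepsilon))k}$ times a fixed polynomial in $k$ and the input length. Elements of $\mathbb Z[z]$ are written as full lists of coefficients.*

*Proof.* An *incidence* is a pair $e=(u,i)$ with $u\in U_i$. Let $M\le gk$ be their number. Let $\Gamma=(\mathbb F_2^b)^Q$. This group has order $K$, and we regard its elements as having $Q$ components.

*Step 1: Labels.* Give every $u\in U$ and every index $i$ a uniform label $\lambda(u),\lambda(i)\in\Gamma$, 4-wise independently. Count the incidences with each of the $K^2$ label pairs, and the elements of $U$ with each of the $K$ labels.

Incidences without a common end have independent label pairs, and each incidence shares an end with at most $g+k/H\le2k/H$ incidences. Hence the variances of all the counts sum to at most
$$
2Mk/H+k\le 3gk^2/H=:D^2.
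$$
We search a standard 4-wise independent sample space of polynomial size, and find a labelling in which every count is within $D$ of its mean. Note that $K^2D=k\sqrt{3g}/K\le\varepsilon k$.

For $1\le j\le Q$ and $\alpha\in\mathbb F_2^b$, the set
$$
U^{j,\alpha}=\{u:\lambda(u)_j=\alpha\}
$$
then has at most $\varepsilon k+KD\le2\varepsilon k$ elements.

A *bundle* with shift $a\in\Gamma$ is a set of $K$ incidences, one with label pair $(v,v+a)$ for each $v\in\Gamma$. Every label pair occurs at least $M/K^2-D$ times. So we can form disjoint bundles that leave over at most $K^2D\le\varepsilon k$ incidences.

*Step 2: Linear forms.* Fix a bundle $\beta$ with shift $a$. Define $x_\beta\in\mathbb Q^\Gamma$ by $x_\beta(v)=x_u$, where $(u,i)\in\beta$ is the incidence with $\lambda(u)=v$.

Let $a^{(j)}$ agree with $a$ in component $j$ and be zero elsewhere. Let $S_j$ be the operator on $\mathbb Q^\Gamma$ that translates by $a^{(j)}$. For $(u,i)\in\beta$ we have $\lambda(i)=\lambda(u)+a$, and hence
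$$
x_u=(S_1\cdots S_Q\,x_\beta)(\lambda(i)).
$$
Define
$$
\Lambda(\tau)=\sum_{j=1}^Q\Big(1-\frac\tau j\Big)\frac{I-S_j}{2}.
$$

The characters $\psi:\Gamma\to\{\pm1\}$ form an orthogonal basis of common eigenvectors of the $S_j$. Let $\nu(\psi)$ be the number of $j$ with $\psi(a^{(j)})=-1$. On $\psi$, the operator $\Lambda(0)$ has eigenvalue $\nu(\psi)$, and $S_1\cdots S_Q$ has eigenvalue $(-1)^{\nu(\psi)}$.

Let $\omega\le Q$ be the number of nonzero components of $a$, and let $R=\varepsilon Q$. Call $\psi$ *atypical* if $|\nu(\psi)-\omega/2|>R/2$. For a random character, $\nu$ is binomial with parameters $\omega$ and $1/2$. By Hoeffding's inequality, the fraction of atypical characters is at most
$$
2e^{-R^2/(2Q)}=2e^{-\gamma/(2\varepsilon^2)}.
$$

Let $p$ be the interpolation polynomial, of degree at most $R$, with $p(m)=(-1)^m$ for all integers $m$ satisfying $|m-\omega/2|\le R/2$. For $e=(u,i)\in\beta$ put
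$$
\ell_e(\tau,x)=\big(p(\Lambda(\tau))\,x_\beta\big)(\lambda(i)).
$$
For a leftover incidence put $\ell_e=0$. These forms are linear in $x$ and have degree at most $R$ in $\tau$. Since $\Lambda(j)$ does not involve $S_j$,
$$
\ell_{(u,i)}(j,x)\text{ depends only on the variables in }U^{j,\lambda(i)_j}\qquad(1\le j\le Q). \tag{3}
$$

The *signature* $\sigma(x)$ lists the inner products $\langle\psi,x_\beta\rangle$ for all bundles and their atypical characters, together with the values $x_u$ for all leftover incidences $(u,i)$. It is linear in $x$. The operators $p(\Lambda(0))$ and $S_1\cdots S_Q$ agree on all characters that are not atypical. Therefore, for every incidence $e=(u,i)$,
$$
x_u=\ell_e(0,x)+\kappa_e(\sigma(x)), \tag{4}
$$
where $\kappa_e$ is an explicit linear form.

For $x\in\{0,1\}^U$, each inner product is an integer in $[-K,K]$, and $\log(2K+1)\le\gamma/\varepsilon^5$. So all signatures lie in a box $\mathcal M$ of integer vectors with
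$$
\log|\mathcal M|\le gk\cdot2e^{-\gamma/(2\varepsilon^2)}\cdot\gamma/\varepsilon^5+\varepsilon k\le2\varepsilon k.
$$
The last inequality uses $\gamma\ge1$ and $\varepsilon\le1/8$.

*Step 3: Interpolation.* For $\mu\in\mathcal M$ define
$$
\Sigma_\mu(\tau)=\sum_{x:\ \sigma(x)=\mu}(-1)^{|x|}\prod_i f_i\Big(\big(\ell_{(u,i)}(\tau,x)+\kappa_{(u,i)}(\mu)\big)_{u\in U_i}\Big).
$$
By (4), $\Sigma=\sum_\mu\Sigma_\mu(0)$. The degree of $\Sigma_\mu$ in $\tau$ is at most $Rk$. With $q=\lfloor\varepsilon k\rfloor$ we have $Q(q+1)>Rk$. By Hermite interpolation, it therefore suffices to compute $\Sigma_\mu(j+h)$ modulo $h^{q+1}$ for $j=1,\dots,Q$.

Fix $\mu$ and $j$, and write $\ell_e(j+h,x)=\ell_e(j,x)+h\,\ell'_e(h,x)$. With a second vector of variables $y$, let
$$
F(x,y)=\prod_i f_i\Big(\big(\ell_{(u,i)}(j,x)+\kappa_{(u,i)}(\mu)+h\,\ell'_{(u,i)}(h,y)\big)_{u\in U_i}\Big)\bmod h^{q+1}.
$$
Every occurrence of $y$ carries a factor $h$, so $F$ has degree at most $q$ in $y$. Its finite differences in $y$ of order greater than $q$ vanish, and Möbius inversion gives
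$$
F(x,x)=\sum_{C\subseteq x,\ |C|\le q}\ \sum_{C'\subseteq C}(-1)^{|C\setminus C'|}F(x,C').
$$
There are at most $(2e/\varepsilon)^{\varepsilon k}$ pairs $C'\subseteq C\subseteq U$ with $|C|\le q$. For each of them we must evaluate
$$
\sum_{x\supseteq C,\ \sigma(x)=\mu}(-1)^{|x|}F(x,C'). \tag{5}
$$

By (3), the summand is a product of $1/\varepsilon$ factors, one depending on each set $U^{j,\alpha}$. The condition $x\supseteq C$ splits in the same way, and the signature is additive.

For each $\alpha$, enumerate the at most $2^{2\varepsilon k}$ subsets of $U^{j,\alpha}$, and add up the values of the corresponding factor in a table indexed by signature. Convolving these tables takes $O(|\mathcal M|^2/\varepsilon)$ operations. The entry at $\mu$ is (5).

The number of operations is thus as claimed. Since $Q\le K\le k$, the coefficients of all linear forms have polynomial bit length and a common denominator of polynomial bit length. Hence all intermediate polynomials have polynomial size. ∎

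We now fix the parameters. Given $\varepsilon$ and $d$, a choice of $L$ determines $P$ and $g$ by Lemma 2, then $H$ by (2), and finally $t=H^2$. We have
$$
\log t=12b\,\varepsilon^{-4}\log g\qquad\text{and}\qquad\log g\le18\,d\log L.
$$
Let $L\ge4$ be the least power of two with $\log t\le\varepsilon L$. Then $L\le(d/\varepsilon)^{O(1)}$, and so
$$
t\le(d+1)^{O(d)}\quad\text{for fixed }\varepsilon. \tag{6}
$$
As before, $s=\lceil2k/t\rceil$.

### Algorithm GCS ("Guess Colored Seeds")

If $k<LtJP$, use the Dreyfus–Wagner algorithm. Otherwise consider every choice of

- nonempty sets $A_1,\dots,A_t\subseteq V$ that form a connected hypergraph on their union $A$, with $|A|\le t$;
- disjoint sets $S,S'\subseteq Z\setminus A$, each of size at most $4k/L$, and a partition of $S\cup S'$ into possibly empty color classes $F_1,\dots,F_t$;
- integers $k_i\ge0$ with $k_i+|F_i|+|A_i|\le2s$ and $\sum_ik_i=|Y\setminus(A\cup S\cup S')|$.

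For each choice do the following.

1. Compute the palettes of all $u\in Z\setminus A$ from the seeds $S$. Call a color *popular* if it occurs in more than $k/H$ palettes.
2. Put $U=Z\setminus(A\cup S\cup S')$ and $U'=Y\setminus(Z\cup A)$. Let $U_i=\emptyset$ if $i$ is popular. Otherwise let $U_i$ consist of those $u\in U$ whose palette contains $i$.
3. Using the Dreyfus–Wagner algorithm for the exponents, form the polynomials
$$
f_i(x)=\sum_{X\subseteq U_i\cup U',\ |X|=k_i}z^{\,T(X\cup F_i\cup A_i)}\prod_{u\in X}x_u .
$$
4. Compute
$$
\Phi(z)=\sum_{x\in\{0,1\}^{U\cup U'}}(-1)^{|U\cup U'|-|x|}\prod_if_i(x),
$$
applying Lemma 3 once for each assignment to the variables in $U'$.

Return the least exponent of $z$ that occurs in any $\Phi$.

**Theorem 1.** *If $Z\subseteq Y$ has doubling dimension at most $d$, then Algorithm GCS returns $T(Y)$.*

*Proof.* We may assume $k\ge LtJP$. Then $k\ge t\ge gH$, so the hypotheses of Lemma 3 hold in step 4.

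The alternating sum retains exactly those monomials of $\prod_if_i$ that contain every variable. The product is homogeneous of degree $|U\cup U'|$. Hence the retained terms correspond to the partitions of $U\cup U'$ into sets $X_i\subseteq U_i\cup U'$ of size $k_i$. Each partition contributes, with coefficient 1, the power of $z$ with exponent
$$
\sum_iT(X_i\cup F_i\cup A_i). \tag{7}
$$
The union of the corresponding trees contains $Y$. It is connected, because the $A_i$ form a connected hypergraph. So every exponent is at least $T(Y)$.

For the converse, take the pieces of Lemma 1 and put $A_i=A\cap V(T_i)$. Take $S$ from Lemma 2, with its true colors. Then $|S|\le3k/L+tJP\le4k/L$.

Let $S'$ consist of the elements of $Z\setminus(A\cup S)$ whose true color is popular, again with their true colors. There are at most $gH$ popular colors, and each piece has at most $2s\le6k/t$ nodes. Therefore $|S'|\le6gk/H\le k/L$.

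Let $X_i$ be the set of elements of $U\cup U'$ of true color $i$, and let $k_i=|X_i|$. By Lemma 2 and the choice of $S'$, we have $X_i\subseteq U_i\cup U'$. This partition is therefore counted. Since $T_i$ connects $X_i\cup F_i\cup A_i$, its exponent (7) is at most $T(Y)$. ∎

To obtain a tree, fix a choice that attains the minimum and treat the elements $u\in U\cup U'$ in turn. Find an index $i$ such that deleting the monomials containing $x_u$ from all polynomials other than $f_i$ leaves the least exponent unchanged, and make this deletion. After at most $kt$ repetitions of step 4 we have an optimal partition, and hence a minimum Steiner tree.

**Theorem 2.** *For every $\delta>0$ there are $\varepsilon>0$ and a constant $C(\delta)$ with the following property. Given costs in $\{1,\dots,W\}$ and a set $Z\subseteq Y$ of doubling dimension at most $d$, Algorithm GCS finds a minimum Steiner tree within the time bound (1).*

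*Proof.* If $k<LtJP$, then $3^k\le(nW)^{O(t^2)}$, because $LP\le t$ and $J\le2\log(nW)$. So assume $k\ge LtJP$.

The sets $A_i$ and the numbers $k_i$ can be chosen in $n^{O(t^2)}$ ways. The number of colored subsets of $Z$ of size at most $4k/L$ is at most
$$
(eLt/4)^{4k/L}\le t^{8k/L}\le2^{8\varepsilon k}.
$$

Since $2s\le\varepsilon k$, each $f_i$ has at most $(e/\varepsilon)^{\varepsilon k}$ terms. Each exponent of $z$ is at most $nW$ and is found in time $3^{\varepsilon k}n^{O(1)}$. Step 4 makes at most $2^{k-|Z|}$ calls to Lemma 3. The total time is therefore
$$
2^{k-|Z|}\cdot2^{O(\varepsilon\log(1/\varepsilon))k}\cdot(nW)^{O(t^2)},
$$
with absolute constants in the exponents. Choose $\varepsilon$ so that the middle factor is at most $(1+\delta)^k$, and apply (6). ∎

**Corollary 1.** *Consider instances in which $Y$ has doubling dimension $o(\log k/\log\log k)$ and $nW\le2^{k^{1-\eta}}$ for a fixed $\eta>0$. For every $\delta>0$, they can be solved in time $O((1+\delta)^k)$.*

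*Proof.* Apply Theorem 2 with $Z=Y$ and $\delta/2$. Then $f=k^{o(1)}$, and so $(nW)^f=2^{o(k)}$. ∎

**Corollary 2.** *Fix $d$ and $\delta>0$. For positive real costs, terminals of doubling dimension at most $d$, and $0<\eta<1$, a Steiner tree of cost at most $(1+\eta)T(Y)$ can be found with $(1+\delta)^k(n/\eta)^{O(1)}$ operations.*

*Proof.* Let $D$ be the diameter of $Y$, so that $D\le T(Y)\le kD$. Choose a maximal set $Y'\subseteq Y$ with pairwise distances at least $\eta D/(2k)$. The other terminals can be attached to $Y'$ at total cost at most $\eta D/2$.

Delete the edges of cost greater than $kD$ and keep the component containing $Y$. Round all costs up to multiples of $\eta D/(2kn)$. This adds at most $\eta D/(2k)$ to the cost of any tree. In particular, distances in $Y'$ at most double, so $Y'$ now has dimension at most $2d$. After scaling, $W=O(k^2n/\eta)$. Apply Theorem 2 to $Y'$ and attach the other terminals. ∎

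**Remark 1.** The dimension in Corollary 1 is within about a factor $\log\log k$ of the general case. With $d=\lceil\log k\rceil$, the statement would cover Set Cover with sets of logarithmic size, by the usual reduction to Steiner trees. It would then refute the conjecture of Krauthgamer and Trabelsi [11], which is left open in [3].

**Remark 2.** Replacing $W$ by $\log W$ in (1), even for $d=1$, would give time $O^*((1+\delta)^k)$ on all instances. To see this, attach to the $i$th terminal a pendant edge of cost $4^inW$, and make its free end the terminal instead. This changes the optimum by a known amount. In any set of at least two new terminals, removing the one of largest index at least halves the diameter. So the new terminals have doubling dimension 1.

## 4. Bounding the Polynomial Factor from Below

We turn to the second part of the question in [6]. For general graphs, a reduction from Clique is known to exclude a fixed polynomial factor when the base tends to 1 [14]. We show that such a reduction can be laid out so that the terminal distances are essentially those of a plane grid.

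**Theorem 3.** *Suppose that for some $\delta>0$ and $f\ge1$, instances with costs in $\{1,2,4\}$ and terminals of doubling dimension at most 13 can be solved in time $O((1+\delta)^kn^f)$. Then for every $q\ge2$ with $48q^3\le1/\delta$, the $q$-Clique problem on $N$-node graphs can be solved in time $O(N^{2f+3})$.*

*Proof.* Let $G_0$ be a graph with $N$ nodes and at least one edge. Let $h$ be the least integer with $h^2\ge2\lceil\log N\rceil$. Give the nodes $v$ of $G_0$ distinct *codes* $C(v)$, each a subset of size $\lceil\log N\rceil$ of the $h\times h$ grid.

Take a grid made of $q$ *row bands* and $\binom q2$ *column bands*, each of width $h$. The row bands are indexed by $a\in\{1,\dots,q\}$, and the column bands by pairs $a<a'$. A row band and a column band meet in an $h\times h$ *block*. Each band has a set of *options*, and each option *covers* some grid points of its band.

- An option of row band $a$ is a node $v$ of $G_0$. It covers $C(v)$ in every block of the band.
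- An option of column band $(a,a')$ is an ordered pair $(v,v')$ of adjacent nodes. It covers the complement of $C(v)$ in the block of row band $a$, the complement of $C(v')$ in the block of row band $a'$, and its other blocks entirely.

No code contains another. Hence one option per band can be chosen so as to cover the grid if and only if $G_0$ has a $q$-clique.

Let $M$ be the number of grid points. For each grid point $x$ introduce two *positions*: $(x,1)$, which belongs to the row band of $x$, and $(x,2)$, which belongs to its column band. Starting at one corner, arrange the positions $(x,1)$ in a path that snakes through the grid row by row. From the same corner, arrange the positions $(x,2)$ in a path that snakes column by column. Join the two paths at this corner. Every band is a subpath of the resulting path.

The Steiner instance has a nonterminal $(\pi,o)$ for every position $\pi$ and every option $o$ of its band. It has a terminal $y_\pi$ for every position and a terminal $y_x$ for every grid point. The edges are as follows.

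- For consecutive positions $\pi,\pi'$, an edge of cost 1 joins $(\pi,o)$ and $(\pi',o')$ if the positions lie in different bands or $o=o'$.
- Edges of cost 2 join $y_\pi$ to all nodes $(\pi,o)$.
- Edges of cost 2 join $y_x$ to those nodes $((x,1),o)$ and $((x,2),o)$ for which $o$ covers $x$.
- Edges of cost 4 join the three terminals at each grid point to one another.

We claim that $T(Y)\le8M-1$ if and only if the grid can be covered. Given covering options, take the path through the corresponding $2M$ nonterminals and attach all $3M$ terminals to it. This costs $8M-1$.

Conversely, every Steiner tree contains a nonterminal. Root the tree there, let the root pay 1, and let every other node pay for the edge to its parent. Each $y_x$ pays at least 2. For each position $\pi$, the terminal $y_\pi$ and the nonterminals at $\pi$ together pay at least 3. Equality requires exactly one nonterminal at $\pi$, paying 1.

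So a tree of cost at most $8M-1$ attains all these bounds. Its nonterminals, one per position, are then connected by edges of cost 1, which forces a single option in each band. Each $y_x$ is attached to one of these nonterminals, so the options cover the grid. This proves the claim.

Next we bound the dimension. No edge moves by more than one grid step. Horizontally adjacent points have consecutive positions in the first layer, and vertically adjacent points have consecutive positions in the second. So terminals $y,y'$ at grid points $x,x'$ satisfy
$$
\|x-x'\|_1\le\mathrm{dist}(y,y')\le5\|x-x'\|_1+12.
$$

A set of terminals of diameter $D$ thus lies in a square of side $D$. If $D\ge48$, cut this square into 1600 squares of side $D/40$. The terminals in each of them have diameter at most $D/4+12\le D/2$. If $D<48$, the set has at most $3\cdot48^2<2^{13}$ elements. Hence the doubling dimension is at most 13.

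Finally, $k=3M\le24q^3\log N$ and $n\le2kN^2$, so $(1+\delta)^k\le N$. The instance is built in time $O(N^4\log N)$, and the stated bound follows. ∎

If the exponent $f$ in (1) could be chosen independently of $\delta$, then $q$-Clique would be solvable with one polynomial exponent for all $q$. This is the nonuniform form of FPT = W[1]. Barring that collapse, no algorithm for this class runs in time $2^{o(k)}n^{O(1)}$.

**Historical Note.** The preprints [1] and [13] appeared in October 2026. Our knowledge of the interpolation method comes from the accounts in [3] and [7], and its use on an inclusion–exclusion sum for a covering problem follows [3]. The proofs above do not assume the correctness of any of these preprints.

## References

[1] Claude (Anthropic) (2026), A $2^{o(n)}$ Time Algorithm for 3-SAT, preprint.

[2] A. Björklund, T. Husfeldt, P. Kaski and M. Koivisto (2007), Fourier Meets Möbius: Fast Subset Convolution, in: Proceedings of the 39th STOC, pp. 67–74.

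[3] L. Chen, Y. Mao and G. Zhang (2026), Refuting the Set Cover Conjecture via Decision Sparsification, arXiv:2612.05587.

[4] S. E. Dreyfus and R. A. Wagner (1972), The Steiner Problem in Graphs, Networks, 1, 195–207.

[5] F. V. Fomin, S. Kolay, D. Lokshtanov, F. Panolan and S. Saurabh (2016), Subexponential Algorithms for Rectilinear Steiner Tree and Arborescence Problems, in: Proceedings of the 32nd SoCG.

[6] B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith and X. Wang (2007), Dynamic Programming for Minimum Steiner Trees, Theory of Computing Systems, 41, 493–500.

[7] S. Gaspers (2026), A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences, arXiv:2612.34699.

[8] A. Gupta, R. Krauthgamer and J. R. Lee (2003), Bounded Geometries, Fractals, and Low-Distortion Embeddings, in: Proceedings of the 44th FOCS, pp. 534–543.

[9] M. Hajiaghayi and D. Mittal (2026), Weighted Steiner Tree in Subexponential Time, arXiv:2612.02338.

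[10] T. Koana, S. Kumabe and J. Nederlof (2026), Subexponential-Time Algorithms for $k$-Set Cover and Hamiltonicity via Containers, arXiv:2612.05927.

[11] R. Krauthgamer and O. Trabelsi (2019), The Set Cover Conjecture and Subgraph Isomorphism with a Tree Pattern, in: Proceedings of the 36th STACS.

[12] D. Marx, M. Pilipczuk and M. Pilipczuk (2018), On Subexponential Parameterized Algorithms for Steiner Tree and Directed Subset TSP on Planar Graphs, in: Proceedings of the 59th FOCS.

[13] OpenAI (2026), preprint refuting the Exponential Time Hypothesis, as described in [3] and [7].

[14] On Problems Exactly as Hard as FPT = W[1] (2026), arXiv:2612.10657.
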